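# Sharp Limits for Penalized Rotation-Invariant Convex Losses with High-Dimensional Endogenous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound for $l_1$-regularized two-stage least squares (2SLS) grows with the norm of the coefficient vector. We ask whether another loss or penalty can remove this dependence. We consider a sub-Gaussian triangular model with $p\gtrsim n^2$ regressors, noise level $\sigma$, and a $k$-sparse coefficient vector of Euclidean norm at most $R$, where $R\ge\sigma$. The first stage is fitted on a separate sample with prediction error at most $T$, and $k(T^2+\log p/n)$ is small. Over all finite convex rotation-invariant losses and all convex symmetric penalties, the best worst-case error is of exact order
$$\min\Big\{\sigma,\ R\sqrt k\,\big(T+\sqrt{\log p/n}\big)\Big\}.$$
It is attained by regularized 2SLS or by the Lasso that ignores endogeneity. A Dantzig-type moment estimator attains $\sigma\sqrt{k\log p/n}$ in the same model. With bounded coefficients and a known first stage, the whole penalized class therefore needs $n\gg k^2\log p$, although $n\gg k\log p$ suffices. For the $l_1$ penalty, a lower bound in a combined $l_1$–$l_2$ norm holds along the entire regularization path, so it applies to every tuning rule.

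**JEL Classification:** C13, C26, C55

**Keywords:** Endogeneity; Lasso; Dantzig selector; M-estimation; lower bounds

## 1 Introduction

Our aim is to determine how accurately sparse coefficients on many endogenous regressors can be estimated by minimizing a loss plus a penalty. We work in the triangular model of Zhu (2018),
$$Y_i=X_i\beta^*+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
$$X_{ij}=X^*_{ij}+\eta_{ij},\qquad X^*_{ij}=Z_{ij}\pi_j^*,\qquad j=1,\dots,p.\tag{2}$$
Every instrument is uncorrelated with $\epsilon_i$ and with all the $\eta_{ij}$. The vector $\beta^*$ has at most $k$ nonzero entries, and $p$ exceeds $n$. Given fitted regressors $\hat X_{ij}=Z_{ij}\hat\pi_j$, the high-dimensional 2SLS (H2SLS) estimator solves
$$\min_b\ \frac1{2n}|Y-\hat Xb|_2^2+\lambda|b|_1.\tag{3}$$

Zhu bounds the $l_2$-error of (3) by a quantity of order $\sqrt k\,(|\beta^*|_1\vee1)(T+\sqrt{\log p/n})$, where $T$ is the first-stage prediction error. The norm of $\beta^*$ enters both the rate and the choice of $\lambda$. The related analyses of Lin, Feng and Li (2015) and Gold, Lederer and Tao (2020) assume that this norm is bounded. No such factor appears for estimators that constrain the largest sample moment (Gautier and Tsybakov, 2011; Belloni, Hansen and Newey, 2022). It is also absent from the penalized GMM bound of Caner and Kock (2018). Their eigenvalue condition, however, requires the instrument–regressor cross-moment matrix to have singular values that grow with the number of instruments.

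One might suspect that (3) simply uses the wrong loss. With exogenous regressors, least squares treats all coordinate systems alike, and the penalty alone expresses sparsity. This division of labor underlies standard software and the theory of regularized M-estimators (Negahban et al., 2012). It costs nothing there, since the Lasso and the Dantzig selector have the same rates (Bickel, Ritov and Tsybakov, 2009). Is there a convex loss that plays the role of least squares under endogeneity?

We show that there is none when $p\gtrsim n^2$. Under the assumptions listed in the abstract, we find the exact worst-case rate of the best convex rotation-invariant loss with the best convex symmetric penalty. H2SLS is rate-optimal in this class whenever the class can improve on the order of the endogeneity bias. Yet the class can be inconsistent where a linear program is consistent, even if the first stage is known. For losses that depend on the regressors only through the fitted values $Xb$ and $\hat Xb$, the lower bound needs only $p\gtrsim n$, with $\log(p/n)$ in place of $\log p$.

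The difficulty is that the usual minimax arguments cannot give this bound, because a better estimator exists. The obstruction is instead one of integrability. The moment function $b\mapsto\hat X^\top(Xb-Y)$ is in general not a gradient. We construct six identically distributed samples that the loss regards as one sample in six coordinate systems. If the estimator were accurate in all six, each optimal value would be strictly smaller than one of the next two around a cycle, which is impossible.

Several earlier results are related. Dimitriadis, Fissler and Ziegel (2020) show that non-integrability causes an efficiency gap between M- and Z-estimators of certain fixed-dimensional functionals. Zhang, Wainwright and Jordan (2017) and Celentano and Montanari (2022) prove lower bounds over classes of penalties in exogenous regression with the least squares loss. Ng (2004) treats algorithms that are rotation invariant as a whole, whereas our penalty may use the coordinates. For errors-in-variables regression, Belloni, Rosenbaum and Tsybakov (2017) show that a norm factor is unavoidable for every estimator. Our cycle argument is a form of the cyclic monotonicity of subgradients (Rockafellar, 1970, Section 24). We know of no earlier lower bound for sparse instrumental variables regression that ranges over losses. The lower bounds are our contribution, and the upper bounds use standard arguments.

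Section 2 states the results. Section 3 gives the designs behind the lower bounds, and Section 4 lists open problems. Proofs are in Appendices A and B.

**Notation.** We write $|b|_q$ for the $l_q$-norm, $|b|_0$ for the number of nonzero entries, $b\cdot b'$ for the inner product, and $\|A\|$ for the operator norm. For an index set $S$, $1_S$ is its indicator vector, $b_S$ sets the entries outside $S$ to zero, and $A_S$ collects the columns in $S$. The sub-Gaussian norm is $|V|_\Psi=\sup_{s\ge1}s^{-1/2}(\mathbb E|V|^s)^{1/s}$. Total variation distance is denoted TV. The letters $c$ and $C$ stand for positive universal constants.

## 2 Penalized estimation with a general loss

Throughout, the $\hat\pi_j$ are nonrandom, as they are after conditioning on a separate first-stage sample. The data are $(Y,X,\hat X)$.

**Assumption 2.1.** The observations are i.i.d., centered, and satisfy (1)–(2), with any number of instruments. Moreover:

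(i) $|\beta^*|_0\le k$, $|\beta^*|_2\le R$ and $|\epsilon_i|_\Psi\le\sigma$;

(ii) every unit vector $b$ satisfies $|X_ib|_\Psi\vee|\hat X_ib|_\Psi\le2$ and $\mathbb E(\hat X_ib)^2\ge1$;

(iii) $\max_j\mathbb E(\hat X_{ij}-X^*_{ij})^2\le T^2$.

Let $\mathcal P$ be the class of such distributions. A worst case over $\mathcal P$ includes the worst first-stage fit of accuracy $T$. When $T=0$, the first stage is known.

**Assumption 2.2.** We have $k\ge2$, $R\ge\sigma>0$, $p\ge C_0n$ and $k(T^2+\log p/n)\le c_0$. Here $C_0$ is a sufficiently large and $c_0$ a sufficiently small universal constant.

A *loss* is a measurable function $L(b;Y,X,\hat X)$ that is finite and convex in $b\in\mathbb R^p$.

**Assumption 2.3.** One of the following holds.

(i) $L=F(Y,\hat Xb,Xb)$, where $F(Y,\cdot,\cdot)$ is finite and convex on $\mathbb R^{2n}$.

(ii) $p\ge C_0n^2$, and $L(Ub;Y,XU^\top,\hat XU^\top)=L(b;Y,X,\hat X)$ for every orthogonal matrix $U$.

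Case (i) includes the loss in (3), its square-root, Huber and quantile versions, and every sample average of convex functions of the two fitted values. These losses are all rotation invariant. Case (ii) also includes GMM with instruments $\hat X$ and weight matrix $I$ or $(\hat X^\top\hat X+\alpha I)^{-1}$. It includes the control function criterion with ridge-penalized controls as well. No smoothness or additivity over observations is required.

**Assumption 2.4.** The penalty $Q:\mathbb R^p\to(-\infty,\infty]$ is nonrandom, convex and lower semicontinuous, with $Q(0)<\infty$. It is unchanged by (i) sign changes and (ii) permutations of the coordinates.

Examples are the Lasso, elastic net and sorted $l_1$ penalties, and $l_1$ constraints. We study
$$\hat\beta\in\operatorname*{argmin}_b\ L(b;Y,X,\hat X)+Q(b).\tag{4}$$
If there are several minimizers, we take the one of smallest Euclidean norm. If there is none, the error is counted as infinite. Both $L$ and $Q$ may depend on $(n,p,k,R,\sigma,T)$.

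### 2.1 Finite sample bounds

Define
$$\psi(x)=\min\Big\{\sigma,\ R\sqrt k\,\big(T+\sqrt{x/n}\big)\Big\},\qquad \ell=\log(p/n),\qquad |b|_*=|b|_2\vee\frac{|b|_1}{\sqrt k}.$$

**Theorem 2.1 (Lower bound over losses and penalties).** Under Assumption 2.2 there is a Gaussian distribution in $\mathcal P$ under which, for every $L$ and $Q$ satisfying Assumptions 2.3 and 2.4,
$$\mathbb P\big(|\hat\beta-\beta^*|_2\ge c\,\psi(\ell)\big)\ge1/7 .$$

The proof is in Section A.1. For comparison, consider the moment estimator
$$\hat\beta_D\in\operatorname{argmin}\big\{|b|_1:\ |\hat X^\top(Y-Xb)/n|_\infty\le\lambda\big\},\tag{5}$$
a non-pivotal version of the estimator of Gautier and Tsybakov (2011).

**Proposition 2.1 (Upper bounds).** Let Assumptions 2.1 and 2.2 hold. For a sufficiently large universal constant $C_1$, the following hold with probability at least $1-C/p$.

(a) H2SLS with $\lambda=C_1R(T+\sqrt{\log p/n})$ has $|\cdot|_*$-error at most $CR\sqrt k(T+\sqrt{\log p/n})$.

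(b) The Lasso of $Y$ on $X$ with $\lambda=C_1\sigma/\sqrt k$ has $|\cdot|_*$-error at most $C\sigma$.

(c) The estimator (5) with $\lambda=C_1\sigma\sqrt{\log p/n}$ has $|\cdot|_*$-error at most $C\sigma\sqrt{k\log p/n}$.

When $p\ge C_0n^2$ we have $\ell\ge\frac12\log p$. Theorem 2.1 and parts (a) and (b) then identify $\psi(\log p)$ as the best rate of (4), including the logarithm. In the least favorable design, $|\beta^*|_1\asymp R\sqrt k$. The second term of the rate is thus $|\beta^*|_1(T+\sqrt{\log p/n})$, the order of the regularization parameter in Zhu (2018).

**Corollary 2.1 (Asymptotic bounds).** Let $n\to\infty$ under Assumption 2.2, with $\sigma=1$, $p\ge C_0n^2$ and $k\log p=o(n)$. Some sequence of estimators (4) satisfying Assumptions 2.3 and 2.4 is $l_2$-consistent uniformly over $\mathcal P$ if and only if
$$R^2k\,(T^2+\log p/n)\to0 .$$
The estimator (5) is uniformly consistent without this condition.

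The corollary follows directly from Theorem 2.1 and Proposition 2.1. For coefficients bounded by one, take $R=\sqrt k$; the least favorable vector obeys this bound. With $T=0$, the condition becomes $k^2\log p=o(n)$.

### 2.2 Choosing the regularization parameter

Theorem 2.1 fixes the penalty in advance. Zhu (2018) chooses $\lambda$ from the data and suggests refining the choice by cross-validation or estimation stability. For the $l_1$ penalty, the next result covers every such rule, including one that knows $\beta^*$.

**Theorem 2.2 (The whole regularization path).** Let Assumptions 2.2 and 2.3 hold, and take the distribution of Theorem 2.1. With probability at least $1/7$, every minimizer $b$ of $L+\lambda|\cdot|_1$, for every $\lambda>0$, satisfies
$$|b-\beta^*|_*\ge c\,\psi(\ell).$$

The proof is in Section A.2. By Proposition 2.1, this bound is also sharp when $p\ge C_0n^2$.

### 2.3 Penalties that know the support

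The norm factor persists even when variable selection is unnecessary.

**Theorem 2.3.** Under Assumption 2.2 there is a Gaussian distribution in $\mathcal P$ with the following properties. Let $Q$ satisfy Assumption 2.4, except possibly permutation invariance.

(a) For every $L$ satisfying Assumption 2.3, $\mathbb P(|\hat\beta-\beta^*|_2\ge c\,\psi(1))\ge1/7$.

(b) Let $p\ge C_0n^2$, and let $L$ be any loss, invariant or not. For some orthogonal $U$, the same bound holds when (4) uses the loss $L(Ub;Y,XU^\top,\hat XU^\top)$.

The proof is in Section A.3. Part (a) allows $Q$ to restrict $b$ to the true support. It therefore applies to the oracle estimator that concave penalties aim to reproduce for a given loss. Part (b) says that every convex loss suffers the norm factor for sparsity in some orthonormal basis. The estimator (5) escapes because its moment constraint is written in the basis in which $\beta^*$ is sparse.

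## 3 Least favorable designs

Write $\hat\eta=X-\hat X$ and
$$W=\begin{pmatrix}\hat X\\ \hat\eta\end{pmatrix}\in\mathbb R^{2n\times p},\qquad J=\begin{pmatrix}0&I_n\\-I_n&0\end{pmatrix}.$$
Then $J^\top=-J$ and $J^2=-I$. Let $k_0=\lfloor k/2\rfloor$. Split the coordinates into sets $S_1$ and $S_2$ of size $k_0$ and a remainder $H$ of size $m=p-2k_0$.

Take $x=\ell$ for Theorems 2.1 and 2.2, and $x=1$ for Theorem 2.3. Set
$$f=\frac{1_{S_1}}{\sqrt{k_0}},\qquad r=\frac R2,\qquad \rho=\frac{10^{-3}\psi(x)}{R\sqrt k},\qquad \beta^*=r(f+\rho1_{S_2}).$$
Thus $\rho\sqrt{k_0}\le10^{-3}\sigma/R\le10^{-3}$ and $r\rho\sqrt{k_0}\asymp\psi(x)$. Put
$$u=\binom{u_1}{u_2}=Wf-\rho JW1_{S_2},\qquad Y=r(u_1+u_2)+qu_1+\xi,$$
where $\xi\sim N(0,\sigma^2I_n/2)$ is independent of $W$.

**Design I, used if $T\le\sqrt{x/n}$.** The entries of $W$ are independent standard normal variables, and $q=0$.

**Design II, used otherwise.** The restriction of $W$ to $f^\perp$ is standard Gaussian. Independently, $u\sim N(0,(1-k_0\rho^2)I_{2n})$, and this determines $Wf$. We take $q=2rk_0\rho^2/(1-k_0\rho^2)$.

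We check that both designs belong to $\mathcal P$, with $\hat X_i$ as the vector of instruments. The observations are i.i.d., and $\hat X_i$ and $\hat\eta_i$ are each $N(0,I_p)$. Direct substitution gives
$$\epsilon=Y-X\beta^*=\xi+qu_1-2r\rho\,\hat\eta1_{S_2},$$
whose entries have variance at most $\sigma^2$.

In Design I, $\hat X$ is independent of $(\hat\eta,\epsilon)$, so $\hat X=X^*$. In Design II, $\hat Xf=u_1+\rho\hat\eta1_{S_2}$. Its covariance with $\epsilon$, per observation, is $q(1-k_0\rho^2)-2rk_0\rho^2=0$. The restriction of $\hat X$ to $f^\perp$ is independent of $\epsilon$. Finally, in Design II,
$$X^*=\hat X(I+\Gamma),\qquad \Gamma=\mathbb E\hat X_i^\top\hat\eta_i=\rho\,(f1_{S_2}^\top-1_{S_2}f^\top),$$
and each column of $\Gamma$ has norm at most $\rho\le T$.

Design I shows what goes wrong. The population regression of $Y$ on $X$ has zero coefficients on $S_2$, because endogeneity masks those effects. The regression on $\hat X$ unmasks them, but its noise level is of order $R$. The theorems show that no admissible loss can avoid both problems.

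## 4 Future directions

Three questions remain open. First, for invariant losses outside Assumption 2.3(i), our proof requires $p\gtrsim n^2$. The range $n\ll p\ll n^2$ needs a different coupling.

Second, the proof uses convexity through a subgradient inequality. It does not cover nonconvex criteria such as jackknife or continuously updated GMM, or concave penalties beyond their oracle estimator.

Third, a procedure can leave our class by letting the coordinates enter the loss. Examples are refitting around a sparse pilot estimate, fitting separate first-stage Lassos on the second-stage sample, and the $l_1$-penalized control function proposed by Zhu (2018). It would be useful to characterize how much coordinate information a loss needs in order to attain the rate of (5).

## A Appendix: Main proofs

We regard the loss as a function of $(b;Y,W)$. In case (i) of Assumption 2.3 we write it as $F(Wb)$, suppressing $Y$. In case (ii) it satisfies $L(b;Y,WU)=L(Ub;Y,W)$.

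The symbol $o_*$ denotes a quantity that tends to zero, uniformly in everything else, as $C_0\to\infty$ and $c_0\to0$. Assumption 2.2 implies that $k\le n$, that $n$ is large, and that $\ell\ge1$.

Let $\mathcal E$ be the set of matrices $W$, with columns $w_l$, such that
$$\|W_{S_1\cup S_2}\|\le5\sqrt n,\qquad WW^\top\succeq(p/4)I,\tag{6}$$
$$\#\big\{l\in H:\ w_l\cdot\gamma\ge\tfrac12\sqrt\ell\,|\gamma|_2\big\}>k\quad\text{for all }\gamma\in\mathbb R^{2n}.\tag{7}$$
By Lemma B.2, $\mathbb P(W\notin\mathcal E)=o_*$ in both designs.

### A.1 Proof for Theorem 2.1

Fix a nonempty set $B\subseteq S_2$, and let $e=1_B/\sqrt{|B|}$ and $\tau=\rho\sqrt{|B|}\le10^{-3}$. Define
$$\begin{aligned}a&=(1+\tau^2)^{-1/2},& v&=a(We-\tau JWf)&&\text{in Design I},\\ a&=1,& v&=We&&\text{in Design II}.\end{aligned}\tag{8}$$

**Lemma A.1 (Six samples).** There are random vectors $Y,\mu,\nu$ and random pairs $(W^t,v^t)$, indexed by the integers modulo 6, with the following properties.

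(a) The law of $(Y,W^t,v^t,\mu,\nu)$ does not depend on $t$, and $v^t$ is obtained from $W^t$ by (8). The law of $(Y,W^t)$ is within TV distance $o_*$ of the design.

(b) We have $v^t=\exp(t\pi J/3)v^0$ and
$$W^s-W^t=(v^s-v^t)\mu^\top+J(v^s-v^t)\nu^\top.$$

(c) We have $\mu=ae+\mu_H$, $\nu=a\tau f+\nu_H$ and $|\mu|_2,|\nu|_2\le1$. If a unit vector $\omega$ supported on $H$ is a function of $(Y,W^t)$, then
$$\mathbb E\big[(\mu\cdot\omega)^2+(\nu\cdot\omega)^2\big]\le o_*/n.$$

(d) In case (ii), $\mu$ and $\nu$ are orthonormal and $W^{t+1}=W^tV$. Here $V$ rotates their plane by $\pi/3$, from $\mu$ toward $\nu$, and fixes its orthogonal complement.

**Proof.** Put $W^\circ=W-a(ve^\top+\tau Jvf^\top)$. We first show that
$$v\sim N(0,I_{2n})\ \text{ is independent of }(Y,W^\circ).\tag{9}$$
On $\{e,f\}^\perp$, $W^\circ$ agrees with $W$. In Design II, $W^\circ e=0$ and $W^\circ f=u+\rho JW1_{S_2\setminus B}$, which gives (9).

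In Design I, let $v'=a(Wf-\tau JWe)$. Since $J+J^\top=0$, the vectors $v$ and $v'$ are independent and standard Gaussian. Moreover,
$$W^\circ f=av',\qquad W^\circ e=a\tau Jv',\qquad u=v'/a-\rho JW1_{S_2\setminus B}.$$
This again gives (9). In both designs, set $v^t=\exp(t\pi J/3)v$.

*Case (i).* Take $\mu=ae$, $\nu=a\tau f$ and $W^t=W^\circ+v^t\mu^\top+Jv^t\nu^\top$. All claims follow from (9), because $\exp(t\pi J/3)$ is orthogonal.

*Case (ii).* Independently of everything else, draw a uniformly distributed orthonormal pair $h_1,h_2$ in $\mathbb R^H$. Set
$$\mu=ae+\sqrt{1-a^2}\,h_1,\qquad \nu=a\tau f+\sqrt{1-a^2\tau^2}\,h_2.$$
In Design I, let $y_1=-JWf$ and $y_2=JWe$. In Design II, let $y_1$ be a new independent standard Gaussian vector, and let $y_2=(JWe-\tau Wf)/\sqrt{1-\tau^2}$. Each $y_i$ is $N(0,I_{2n})$. Define
$$W^0=W+\sum_{i=1}^2(y_i-Wh_i)h_i^\top .$$
Only the columns in $H$ have changed. Substitution gives $W^0\mu=v$ and $W^0\nu=Jv$.

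Let $W^\bullet=W^0-v\mu^\top-Jv\nu^\top$. It agrees with $W^\circ$ on $\{h_1,h_2\}^\perp$. The identity $W^\bullet\nu=0$ expresses $W^\bullet h_2$ as a function of $W^\circ$. In Design I, $W^\bullet\mu=0$ does the same for $W^\bullet h_1$. In Design II, $W^\bullet h_1=y_1$. Hence $v$ is independent of $(Y,W^\bullet,\mu,\nu)$. The matrices
$$W^t=W^\bullet+v^t\mu^\top+Jv^t\nu^\top$$
therefore satisfy (b), (d), and the first sentence of (a).

For the TV bound, condition on $Y$, $y_1$, $y_2$ and the columns outside $H$. Both $W_H$ and $W_H^0$ are invariant in law under right multiplication by orthogonal matrices. Such a law is recovered from the law of the row Gram matrix by one fixed Markov kernel. It is thus enough to compare Gram matrices. We have
$$W_H^0(W^0_H)^\top=G+y_1y_1^\top+y_2y_2^\top,$$
where $G$ is standard Wishart with $m-2$ degrees of freedom, independent of the conditioning variables. The Gram matrix of $W_H$ has the same form with independent standard Gaussian vectors in place of the $y_i$. Four applications of Lemma B.1, followed by averaging, bound the TV distance by $Cn/\sqrt p=o_*$.

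For (c), the projection of $h_i$ on the row space of $W_H^0$ has squared norm at most $y_i^\top G^{-1}y_i$. This has mean $2n/(m-2n-3)$. Given $(Y,W^0)$, the law of the remaining component is invariant under orthogonal maps of the null space of $W_H^0$, which has dimension $m-2n$. Therefore
$$\mathbb E(h_i\cdot\omega)^2\le\frac{4n}{m-2n-3}+\frac2{m-2n}\le\frac{Cn}p=\frac{o_*}n.\qquad\square$$

Write $L^t=L(\cdot\,;Y,W^t)$. Call a vector $\theta$ *close* if
$$|\theta-\beta^*|_2\le r/10,\qquad |\mu\cdot(\theta-\beta^*)|\vee|\nu\cdot(\theta-\beta^*)|\le r\tau/10 .$$

**Lemma A.2 (One step around the cycle).** Let $\theta^t,\theta^{t+1},\theta^{t+2}$ be close, let $g\in\partial L^t(\theta^t)$, and put
$$D_s=L^{t+s}(\theta^{t+s})-L^t(\theta^t)-g\cdot(\theta^{t+s}-\theta^t),\qquad s=1,2.$$

(a) In Design II, if $g\cdot e\le0$, then $D_1\vee D_2\ge-r\tau\,g\cdot e$.

(b) In either design with $x=\ell$, suppose that $W^t\in\mathcal E$ and that $g_l\theta^t_l\le0$ for all $l$. Then $g=(W^t)^\top\gamma+\kappa\theta^t$ for some $\gamma\in\mathbb R^{2n}$ and $\kappa\ge0$ with the following property. If $z=\kappa\theta^t-g=-(W^t)^\top\gamma$ satisfies
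$$z\cdot e\ge\tfrac14\sqrt{|B|\ell}\;|\gamma|_2,\tag{10}$$
then $D_1\vee D_2\ge\frac12r\tau\,z\cdot e$.

**Proof.** Define the complex numbers
$$\zeta_s=(\mu\cdot\theta^{t+s}+\mathrm i\,\nu\cdot\theta^{t+s})\big(\exp(\mathrm is\pi/3)-1\big).$$
We have $\mu\cdot\beta^*=\nu\cdot\beta^*=ar\tau$, so both inner products lie in $[0.89r\tau,\,1.1r\tau]$. The second factor is $-\frac12+\frac{\sqrt3}2\mathrm i$ for $s=1$, and $-\frac32+\frac{\sqrt3}2\mathrm i$ for $s=2$. Hence
$$\operatorname{Re}\zeta_s\le-r\tau,\qquad|\zeta_s|\le3r\tau,\qquad\operatorname{Im}\zeta_1>0>\operatorname{Im}\zeta_2.$$
It follows that for any $A\ge0$ and any real $A'$,
$$\max_{s=1,2}\big(-A\operatorname{Re}\zeta_s+A'\operatorname{Im}\zeta_s\big)\ge r\tau A.\tag{11}$$
By Lemma A.1(b) and $J^2=-I$,
$$d_s:=(W^{t+s}-W^t)\theta^{t+s}=(\operatorname{Re}\zeta_s)v^t+(\operatorname{Im}\zeta_s)Jv^t.\tag{12}$$
In case (i), $g=(W^t)^\top\gamma$ for some $\gamma\in\partial F(W^t\theta^t)$. The subgradient inequality for $F$ then gives
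$$D_s\ge\gamma\cdot d_s.\tag{13}$$

*Part (a).* In case (i), $\gamma\cdot v^t=g\cdot e$, so (11)–(13) give the claim. In case (ii), $L^{t+s}(\theta)=L^t(V^s\theta)$. The subgradient inequality yields
$$D_s\ge g\cdot(V^s-I)\theta^{t+s}=(\operatorname{Re}\zeta_s)\,g\cdot\mu+(\operatorname{Im}\zeta_s)\,g\cdot\nu.$$
Since $\mu=e$, (11) applies again.

*Part (b).* We first establish the representation of $g$ and the bound
$$D_s\ge\gamma\cdot d_s-r\tau|\gamma|_2/10.\tag{14}$$
In case (i), this follows from (13) with $\kappa=0$.

In case (ii), write $\theta=\theta^t$ and $\theta'=\theta^{t+s}$. Let $\Pi$ project on the row space of $W^t$, and write $b^\perp=b-\Pi b$. By (6), $|\Pi b|_2\le2|W^tb|_2/\sqrt p$ for every $b$, so $|\Pi\beta^*|_2\le r/10$. Every close vector $b$ therefore has $|\Pi b|_2\le r/5$ and $|b^\perp|_2\ge0.8r$.

The function $L^t$ is invariant under every orthogonal map $U$ that fixes the row space pointwise. Thus $g\cdot(U\theta-\theta)\le0$ for all such $U$. This forces $g^\perp=\kappa\theta^\perp$ with $\kappa\ge0$, which gives the representation of $g$.

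Summing $g_l\theta_l\le0$ over $S_1$ and using (6), we get $\kappa|\theta_{S_1}|_2\le5\sqrt n|\gamma|_2$. Since $|\theta|_2\le2|\theta_{S_1}|_2$,
$$\kappa|\theta|_2\le10\sqrt n\,|\gamma|_2.\tag{15}$$

Let $b=V^s\theta'$. Then $|b|_2=|\theta'|_2$ and $W^t(b-\theta')=d_s$. By (6) and (8), $|v^t|_2\le10\sqrt n$, so
$$|\Pi(b-\theta')|_2\le60r\tau\sqrt{n/p}.$$
In particular $|\Pi b|_2\le r/4$. Consequently,
$$\big||b^\perp|_2-|\theta'^\perp|_2\big|=\frac{\big||\Pi b|_2^2-|\Pi\theta'|_2^2\big|}{|b^\perp|_2+|\theta'^\perp|_2}\le|\Pi(b-\theta')|_2 .$$
Set $\tilde b=\Pi b+|b^\perp|_2\,\theta'^\perp/|\theta'^\perp|_2$. Then $|\tilde b-\theta'|_2\le120r\tau\sqrt{n/p}$ and $W^t(\tilde b-\theta')=d_s$. By invariance, $L^{t+s}(\theta')=L^t(b)=L^t(\tilde b)$. The subgradient inequality and (15) give
$$D_s\ge g\cdot(\tilde b-\theta')=\gamma\cdot d_s+\kappa\theta\cdot(\tilde b-\theta')\ge\gamma\cdot d_s-1200\,r\tau|\gamma|_2\frac n{\sqrt p}.$$
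This proves (14) when $C_0$ is large.

Now let $A=-\gamma\cdot v^t$. In Design II, $A=z\cdot e$. In Design I, $\tau\sqrt n\le0.002\sqrt{|B|\ell}$, so (6), (8) and (10) give
$$A\ge a\big(z\cdot e-5\tau\sqrt n\,|\gamma|_2\big)\ge0.9\,z\cdot e .$$
Also $|\gamma|_2\le4\,z\cdot e$ by (10). Combining (11), (12) and (14) gives $D_1\vee D_2\ge(0.9-0.4)\,r\tau\,z\cdot e$. $\square$

**Proof of the theorem.** *Step 1: reduction.* It suffices to treat $Q+\varepsilon|\cdot|_2^2$ for each $\varepsilon>0$, with constants independent of $\varepsilon$. Indeed, if (4) has a minimizer, the perturbed minimizers converge to the one of smallest norm as $\varepsilon\downarrow0$. Fatou's lemma then transfers the bound. We therefore assume that $Q$ contains this quadratic term, so that the minimizer exists and is unique.

*Step 2: subgradients of the penalty.* Let $z$ be a subgradient at $\theta$ of a function satisfying Assumption 2.4. Changing the sign of one coordinate in the subgradient inequality gives $z_l\theta_l\ge0$. Exchanging the magnitudes of two coordinates, with signs chosen to match $z$, gives
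$$|\theta_j|>|\theta_l|\ \Longrightarrow\ |z_j|\ge|z_l|.\tag{16}$$

*Step 3: the six events.* Let $\Delta=\hat\beta-\beta^*$ and $\delta=10^{-3}$. For $j\in S_2$, define
$$\mathcal A=\{|\Delta|_2\le\delta r\rho\sqrt{k_0}\},\qquad\mathcal A_j=\mathcal A\cap\{|\Delta_j|\le r\rho/20\}.$$
Apply Lemma A.1 with $B=\{j\}$, so that $\tau=\rho$. Let $\theta^t$ be the estimator computed from $(Y,W^t)$. Let $\mathcal G_t$ be the event that $\mathcal A_j$ holds for this sample, $W^t\in\mathcal E$, and $\theta^t$ is close.

On $\mathcal A_j$, closeness can fail only if $|\mu\cdot\Delta_H|\vee|\nu\cdot\Delta_H|>r\rho/20$. By Lemma A.1(c) and Markov's inequality, this has probability at most $400\delta^2k_0\,o_*/n=o_*$. Hence
$$\mathbb P(\mathcal G_t)\ge\mathbb P(\mathcal A_j)-o_*,$$
where the probability on the right is computed under the design.

*Step 4: the six events cannot all occur.* Suppose that they do. Choose $t$ to maximize $\Phi_t=L^t(\theta^t)+Q(\theta^t)$. Since $L^t$ is finite, there is $g\in\partial L^t(\theta^t)$ with $-g\in\partial Q(\theta^t)$. By Step 2, $g_l\theta^t_l\le0$ for all $l$. Since $\theta^t_j\ge0.95r\rho$, the quadratic term in $Q$ gives $g_j<0$.

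Take $\gamma$, $\kappa$ and $z$ from Lemma A.2(b). Then $z$ is a subgradient of $Q+\frac\kappa2|\cdot|_2^2$ at $\theta^t$, and $z_j>0$. At most $4\delta^2k_0\le k$ indices $l\in H$ have $|\theta^t_l|\ge r\rho/2$. By (7), some other index $l\in H$ has $|z_l|\ge\frac12\sqrt\ell|\gamma|_2$. By (16), $z_j$ is at least as large, so (10) holds.

Lemma A.2(b) and the subgradient inequality for $Q$ now give, for some $s\in\{1,2\}$,
$$\Phi_{t+s}-\Phi_t\ge D_s\ge\tfrac12r\rho z_j>0 .$$
This contradicts the choice of $t$.

*Step 5: conclusion.* The events $\mathcal G_t$ have equal probabilities, so each has probability at most $5/6$. Thus $\mathbb P(\mathcal A_j)\le5/6+o_*$ for every $j\in S_2$. On $\mathcal A$, at most $400\delta^2k_0$ of the events $\mathcal A_j$ fail. Averaging over $j$ gives
$$(1-400\delta^2)\,\mathbb P(\mathcal A)\le5/6+o_* .$$
Hence $\mathbb P(\mathcal A)\le6/7$. Since $r\rho\sqrt{k_0}\asymp\psi(\ell)$, the theorem follows. $\square$

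### A.2 Proof for Theorem 2.2

Let $\mathcal A$ be the event that, for some $\lambda>0$, some minimizer $\theta$ of $L+\lambda|\cdot|_1$ satisfies
$$|\theta-\beta^*|_2\le r\rho\sqrt{k_0}/10,\qquad|\theta-\beta^*|_1\le r\rho k_0/10.\tag{17}$$
Apply Lemma A.1 with $B=S_2$, so that $\tau=\rho\sqrt{k_0}$. Every vector satisfying (17) is then close.

Suppose that all six samples satisfy $\mathcal A$ and have $W^t\in\mathcal E$. Let $(\lambda_t,\theta^t)$ be the corresponding parameters and minimizers. Choose $t$ to maximize $L^t(\theta^t)$, and write $\lambda=\lambda_t$.

There is $g\in\partial L^t(\theta^t)$ with $|g|_\infty\le\lambda$ and $g_l=-\lambda\operatorname{sign}(\theta_l^t)$ whenever $\theta^t_l\neq0$. Take $\gamma$, $\kappa$ and $z=\kappa\theta^t-g$ from Lemma A.2(b). By (17), at least $0.9k_0$ entries of $\theta^t$ on $S_2$ are positive, and $\sum_{j\in S_2}\theta^t_j\ge0.9r\rho k_0$. Therefore
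$$z\cdot e\ge\tfrac12\sqrt{k_0}\,(\lambda+\kappa r\rho).$$
At most $k_0/10$ indices $l\in H$ have $|\theta_l^t|>r\rho$. By (7), some other index $l\in H$ satisfies
$$\tfrac12\sqrt\ell\,|\gamma|_2\le|z_l|\le\lambda+\kappa r\rho.$$
Thus (10) holds, and $D_s\ge\lambda r\rho k_0/4$ for some $s\in\{1,2\}$. On the other hand, (17) gives $|g\cdot(\theta^{t+s}-\theta^t)|\le\lambda r\rho k_0/5$. It follows that $L^{t+s}(\theta^{t+s})>L^t(\theta^t)$, a contradiction. Hence $\mathbb P(\mathcal A)\le5/6+o_*\le6/7$. $\square$

### A.3 Proof for Theorem 2.3

Use the designs with $x=1$.

*Part (a).* In Design II, repeat the proof of Theorem 2.1 with Lemma A.2(a) in Step 4. That step now needs only $g_j<0$, which follows from sign invariance and the quadratic term. Neither (16) nor the event $\mathcal E$ is used.

In Design I, fix $j\in S_2$ and let $e=1_{\{j\}}$. Modify the law of $(Wf,We)$ by setting
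$$Wf=\sqrt{1-\rho^2}\,w+\rho JWe,$$
where $w$ is an independent standard Gaussian vector. Leave the conditional law of everything else unchanged. The Kullback–Leibler divergence of the modified law from Design I is $-n\log(1-\rho^2)\le2n\rho^2$. By Pinsker's inequality, the TV distance is at most $\rho\sqrt n\le0.002$.

Under the modified law, $Wf$ is standard Gaussian and (9) holds with $a=1$ and $v=We$. The columns in $H$ remain independent standard Gaussian vectors. These are the only properties of Design II used in Lemmas A.1 and A.2(a). Hence $\mathbb P(\mathcal A_j)\le5/6+0.002+o_*$ under Design I, and Step 5 still gives $\mathbb P(\mathcal A)\le6/7$.

*Part (b).* Use the case (ii) construction of Lemma A.1. Let $O$ be an independent Haar orthogonal matrix, and put $U_t=OV^t$. Each $U_t$ is Haar distributed and independent of $(Y,W^t,\mu,\nu)$. Define
$$L^t(\theta)=L(U_t\theta;Y,W^tU_t^\top)=L(OV^t\theta;Y,W^0O^\top).$$
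Then $L^{t+1}(\theta)=L^t(V\theta)$, which is the only use of invariance in Lemma A.2(a). By independence, Lemma A.1(c) remains valid when $\omega$ also depends on $U_t$. The proof of part (a) therefore gives the bound on average over a Haar matrix $U$. It follows for at least one fixed $U$. $\square$

### A.4 Proof for Proposition 2.1

Let $\mathcal C=\{\Delta:|\Delta|_1\le5\sqrt k|\Delta|_2\}$. For $\Delta\in\mathcal C$, Assumption 2.1 and the orthogonality of $\hat X_i$ and $\eta_i$ give
$$\mathbb E(\hat X_i\Delta)(X_i\Delta)\ge|\Delta|_2^2-CT|\Delta|_2|\Delta|_1\ge\tfrac34|\Delta|_2^2 .$$

We use the following consequence of Lemmas 12 and 15 of Loh and Wainwright (2012). Let $M$ have i.i.d. centered rows whose unit linear combinations have sub-Gaussian norm at most 4. If $k\log p/n$ is small enough, then with probability at least $1-2\exp(-cn)$,
$$\big||M\Delta|_2^2/n-\mathbb E(M_i\Delta)^2\big|\le\tfrac14|\Delta|_2^2\quad\text{for all }\Delta\in\mathcal C.$$
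Apply this to $\hat X$ and $\hat X\pm X$. Polarization and the Cauchy–Schwarz inequality give, on $\mathcal C$,
$$\min\big\{|\hat X\Delta|_2^2,\ \hat X\Delta\cdot X\Delta,\ |X\Delta|_2^2\big\}\ge cn|\Delta|_2^2.\tag{18}$$

For (a) take $M=\hat X$, and for (b) take $M=X$. Let $g=M^\top(Y-M\beta^*)/n$. In (a), $|\mathbb Eg|_2\le CT|\beta^*|_1\le CR\sqrt kT$. In (b), $|\mathbb Eg|_2\le C\sigma$. With probability at least $1-2/p$, Bernstein's inequality bounds $|g-\mathbb Eg|_\infty$ by $CR\sqrt{\log p/n}$ in (a) and by $C\sigma\sqrt{\log p/n}$ in (b). In both cases,
$$|g\cdot\Delta|\le\tfrac\lambda2\big(|\Delta|_1+\sqrt k|\Delta|_2\big)\quad\text{for all }\Delta.$$
For the estimation error $\Delta$, optimality then gives
$$\frac{|M\Delta|_2^2}{2n}\le g\cdot\Delta+\lambda\big(2\sqrt k|\Delta|_2-|\Delta|_1\big)\le\frac\lambda2\big(5\sqrt k|\Delta|_2-|\Delta|_1\big).$$
Thus $\Delta\in\mathcal C$, and (18) gives $|\Delta|_*\le C\lambda\sqrt k$.

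For (c), Bernstein's inequality shows that $\beta^*$ is feasible in (5) with probability at least $1-2/p$. In that event, $|\Delta|_1\le2\sqrt k|\Delta|_2$ and $\hat X\Delta\cdot X\Delta/n\le2\lambda|\Delta|_1$. Applying (18) completes the proof. $\square$

## B Technical lemmas

**Lemma B.1.** Let $G$ be an $N\times N$ standard Wishart matrix with $m'$ degrees of freedom, and let $h=m'-N+1\ge8$. For every fixed $y\in\mathbb R^N$,
$$\mathrm{TV}(G,\,G+yy^\top)\le|y|_2^2/\sqrt h .$$

**Proof.** The density $\varphi$ of $G$ is proportional to $(\det G)^{(h-2)/2}\exp(-\operatorname{tr}G/2)$. Extended by zero, it is continuously differentiable on the symmetric matrices. Its logarithmic derivative in the direction $yy^\top$ is
$$\tfrac12\big((h-2)\,y^\top G^{-1}y-|y|_2^2\big).$$
The variable $y^\top G^{-1}y$ has the law of $|y|_2^2/\chi^2_h$. Also, $(h-2)/\chi_h^2$ has mean 1 and variance $2/(h-4)$. Integrating the directional derivative along the segment from $0$ to $yy^\top$ gives
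$$\mathrm{TV}\le\frac12\int|\partial_{yy^\top}\varphi|\le\frac{|y|_2^2}4\sqrt{\frac2{h-4}}.\qquad\square$$

Property (7) is a counting version of the bound of Gluskin (1989) for Gaussian polytopes.

**Lemma B.2.** In both designs, $\mathbb P(W\notin\mathcal E)=o_*$.

**Proof.** For $N\le M$, the singular values of an $N\times M$ standard Gaussian matrix lie within $\sqrt N+s$ of $\sqrt M$ with probability at least $1-2\exp(-s^2/2)$ (Vershynin, 2012, Corollary 5.35). Apply this to the two $n\times2k_0$ blocks of $W_{S_1\cup S_2}$ and to $W_H$. This gives (6).

For (7), consider the half-spaces $\{w:w\cdot\gamma\ge\sqrt\ell/2\}$ with $|\gamma|_2=1$. They have a common Gaussian measure $\bar q$, and $\bar q\ge\exp(-\ell/4)$ when $C_0$ is large. The relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993) states that the empirical measure $P_m$ of $m$ independent draws from $P$ satisfies
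$$\mathbb P\Big(\sup_A\frac{P(A)-P_m(A)}{\sqrt{P(A)}}>s\Big)\le4\,\mathbb S(2m)\exp(-ms^2/4),$$
where $\mathbb S$ is the shatter coefficient of the class. Half-spaces in $\mathbb R^{2n}$ have VC dimension $2n+1$, so $\log\mathbb S(2m)\le3n(1+\ell)$.

Take $s=\sqrt{\bar q}/2$. Since $m\bar q\ge\frac n2\exp(3\ell/4)$, the right-hand side is $o_*$. Outside this event, every half-space in the class contains at least $m\bar q/2>k$ of the columns indexed by $H$. $\square$
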